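# LEARNING WITH COMMON RANDOM NUMBERS: OPTIMAL OFF-LINE AND ON-LINE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded measurable function $f$ is to be minimized by simulation on a single stream of random inputs. The $k$th visit to a point $x$ returns

$$Y_k(x)=f(x)+e_k(x), \tag{1}$$

where $e_1,e_2,\dots$ are i.i.d. random fields of unknown law. For generalized Gaussian noise, Yakowitz (1992) obtained an off-line error probability $\exp(-\gamma\sqrt M)$ from $M$ observations, and $O(\log^2 n)$ bad actions in $n$ on-line steps. Faster rates have since been found for noise that is independent across points. We prove that under (1) the orders $\sqrt M$ and $\log^2 n$ are minimax optimal among all sequential rules, given either a generalized Gaussian bound or a bound on a moment of order at least two.

For jointly Gaussian noise of bounded variance, both rates can be improved, and we find exactly how far. Call a point bad if its value exceeds the $\eta$-quantile of $f$ by a fixed tolerance or more. The minimax off-line error is

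$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\lambda M\log M}\Big),\qquad \lambda=-\log(1-\eta).$$

The constant involves neither the variance nor the tolerance. For $\eta<1/2$ and a known horizon, the minimax expected number of bad actions is asymptotic to an explicit multiple of $\log^2 n/\log\log n$.

## 1 BACKGROUND AND A SELECTION ALGORITHM

### 1.1 A Motivating Example

Yakowitz (1992) introduces stochastic minimization through the tuning of a heuristic for the 8 puzzle. A simulator would commonly prepare one list of scrambled boards and run each candidate heuristic down that list, some further than others. This use of common random numbers is model (1). Observations at one point are i.i.d., while observations at different points are dependent.

Theorem 1 of that paper accommodates this practice, since it requires independence only among observations at the same point. The off-line Theorem 3 is stated under a stronger independence assumption, but its proof is a union bound and applies to (1) as well. The paper suggests that its rates are nearly optimal, without proving a lower bound for general sequential rules.

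For independent noise, later work has overtaken those rates. With Bernoulli observations the optimal off-line exponent has order $M/\log^2M$ (Grossman and Moshkovitz 2016; Gong and Sellke 2023). Given a gap and a known proportion of optimal points, de Heide et al. (2021) reduce the on-line count to $O(\log n)$. The $\sqrt M$ exponent, which also arises from the bounds of Aziz et al. (2018), has thus come to look like a defect of method.

Those improvements exploit independence across points. Studies of common random numbers, such as Nelson and Matejcik (1995), Fu et al. (2007) and Pearce et al. (2019), treat a fixed list of alternatives or a Bayesian model. For the nonparametric problem (1), we know of no earlier rates better than Yakowitz's, and of no lower bounds beyond those inherited from the independent case.

### 1.2 The Problem and the Noise Classes

Let $p$ be a probability distribution with a density on a Euclidean action set $\mathcal X$. A *problem* consists of $f$ and the law of the field $e=e_1$. The finite-dimensional laws of $e$ are taken to be measurable in the points; no path regularity is required.

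A *rule* may randomize and may choose any points on the basis of its history. It knows $p$ and the class of problems, but not the problem. As (1) indicates, it cannot skip ahead in the input stream.

Fix $d>0$ and $0<\eta<1$, and put

$$f_\eta=\min\{z:p(f\le z)\ge\eta\},\qquad \lambda=-\log(1-\eta).$$

A point is *good* if $f(x)\le f_\eta$ and *bad* if $f(x)\ge f_\eta+d$.

**Definition 1** *For a class $\mathcal C$ of problems, the off-line and on-line risks are*

$$P_M(\mathcal C)=\inf_{\rm rules}\sup_{\mathcal C}P[\hat x\text{ is bad}],\qquad R_n(\mathcal C)=\inf_{\rm rules}\sup_{\mathcal C}\sum_{v\le n}P[x_v\text{ is bad}].$$

*Here $\hat x$ is named after at most $M$ observations, and $x_v$ is the $v$th point observed. The rule may know $M$ or $n$.*

As $\eta\downarrow0$, $f_\eta$ decreases to the essential infimum $f_{min}$, so our upper bounds apply to Yakowitz's criteria. In the examples that give our lower bounds, $f_\eta=f_{min}$.

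Fix $\sigma>0$. Let $\mathcal W$ be the class of centered variables satisfying one specified condition of the following two:

$$E|W|^m\le\sigma^m\quad(\text{for a fixed } m\ge2), \tag{2}$$

$$E\exp(tW)\le\exp(\sigma^2t^2/2)\quad\text{for all }t. \tag{3}$$

These are Yakowitz's moment and generalized Gaussian conditions.

**Assumption 1** *Every $e(x)$ belongs to $\mathcal W$.*

**Assumption 2** *For a fixed $\kappa\ge1$, every finite linear combination $W$ of the variables $e(x)$ satisfies $P[|W-1|\le\delta]\le\kappa\delta$ for $0<\delta\le1/2$.*

We consider three classes of problems.

- $\mathcal A$: Assumption 1 holds.
- $\mathcal D$: Assumption 1 holds with (3), and Assumption 2 holds.
- $\mathcal G$: $e$ is a centered Gaussian field with variances at most $\sigma^2$.

A centered normal density is at most $1/(t\sqrt{2\pi e})<1/2$ at each $t\ge1/2$. Hence $\mathcal G\subset\mathcal D$.

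By convexity, $\sum a_iW_i\in\mathcal W$ whenever $W_i\in\mathcal W$ and $\sum|a_i|\le1$, regardless of dependence. For $u>0$ define

$$\theta(u)=\sup_{W\in\mathcal W}P[W\ge u]>0,\qquad \psi(u)=-\log\theta(u).$$

Let $V(t)$ equal $1$ with probability $t$, and $-t/(1-t)$ otherwise. If $W\in\mathcal W$ and $P[W\ge u]=t>0$, conditional Jensen and rescaling give $uV(t)\in\mathcal W$. This is a closed condition on $(t,u)$, and it forces $t\le\sigma^2/(\sigma^2+u^2)$. Therefore $\theta(u)<1$, the function $\theta$ is left-continuous, and

$$uV(\theta(u))\in\mathcal W. \tag{4}$$

For example, under (2) with $m=2$ we have $\psi(u)=\log(1+u^2/\sigma^2)$.

### 1.3 Components of the Algorithm

The algorithm has a parameter $c$, equal to $\frac14\log M$ for $\mathcal G$ and $\mathcal D$, and to $\psi(d/2)$ for $\mathcal A$. Informally, $e^{-c}$ bounds the chance that one input reveals nothing about where the good points are. Set

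$$\tau=\lceil\log M\rceil,\qquad \Gamma=(1-1/\tau)\sqrt{2\lambda cM},\qquad L=\lfloor\Gamma/c\rfloor,$$

$$K_\ell=\lfloor(\Gamma-c\ell)/\lambda\rfloor\quad(1\le\ell\le L),\qquad K_{L+1}=0,\qquad K=K_1,$$

$$h=\lceil\sqrt M/\tau^2\rceil,\qquad s=\lceil\sqrt M/\tau^8\rceil.$$

Thus $K=O(\sqrt{M\tau})$ and $L=O(\sqrt M)$. Throughout, $M$ is large.

### 1.4 Steps of the Algorithm

1. *Sample.* Draw $t_1,\dots,t_K$ independently from $p$. For $\ell=1,\dots,L$, observe $Y_\ell(t_i)$ for all $i\le K_\ell$.

2. *Form a shortlist.* A *surrogate of level $\ell$* is a linear combination $g$ of at most $s$ of the observed vectors $(Y_k(t_i))_{i\le K_\ell}$, $k\le\ell$. Let $\mathcal F$ consist of all sets $\{i\le K_\ell:g_i\le z\}$ having at least $h$ elements, over all levels, surrogates and real $z$. Choose a smallest index set $C$ that meets every member of $\mathcal F$ in more than $s$ elements.

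3. *Confirm.* Bring each $t_i$, $i\in C$, up to $\tau\lceil\tau\sqrt M\rceil$ observations. Average them in consecutive blocks of length $\tau$, and take the median of the averages. Let $\hat x$ be a point with the least median.

In §3 we also run the algorithm with a finitely supported $p$. Repeated draws of a point then share its recorded observations, and the analysis is unchanged.

## 2 A THEOREM FOR OFF-LINE SELECTION

### 2.1 The Optimal Exponents

**Theorem 1** *Under model (1), with all class parameters fixed, the following hold as $M\to\infty$.*

*(a) For $\mathcal C=\mathcal G$ or $\mathcal D$,*

$$-\log P_M(\mathcal C)\sim\sqrt{\tfrac12\lambda M\log M}.$$

*(b) Under either (2) or (3),*

$$\sqrt2-o(1)\le\frac{-\log P_M(\mathcal A)}{\sqrt{\lambda\,\psi(d/2)\,M}}\le2+o(1).$$

*The algorithm of §1.4 attains the exponent in (a) and the left-hand bound in (b).*

### 2.2 Analysis of the Algorithm

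**Lemma 1** *For large $M$, whatever the data, Step 1 uses at most $M-M/\tau$ observations and Step 3 uses at most $M/\tau$.*

**Proof:** Step 1 uses at most $\sum K_\ell\le\Gamma^2/(2\lambda c)\le M-M/\tau$ observations.

Fix a level and a choice of at most $s$ vectors. The sets in Step 2 are then cut from at most $K$ points of $R^s$ by half-spaces. These have Vapnik–Chervonenkis dimension $s+1$, so Sauer's (1972) lemma allows at most $(K+1)^{s+1}$ sets. Consequently

$$|\mathcal F|\le L(L+1)^s(K+1)^{s+1}=\exp\big(O(\sqrt M\tau^{-7})\big).$$

Retain each index independently with probability $\tau^{-4}$. A given member of $\mathcal F$ retains on average at least $\sqrt M\tau^{-6}\ge2s$ indices. By Chernoff's bound, it retains $s$ or fewer with probability at most $\exp(-\sqrt M\tau^{-6}/8)$. The sum of these probabilities over $\mathcal F$ tends to zero.

With probability at least $1/2$, at most $2K\tau^{-4}$ indices are retained. An admissible set of at most that size therefore exists, and Step 3 uses $O(M\tau^{-3/2})$ observations.

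**End of Proof**

Fix $0<u<d/2$. Call a surrogate *accurate* if $|g_i-f(t_i)|<u$ for all but at most $s$ indices. The next lemma bounds the probability that no accurate surrogate exists. The algorithm never needs to recognize one.

**Lemma 2** *Condition on the points $t_i$. For large $M$, uniformly in the problem, the points and $\ell\le L$,*

$$P[\text{no surrogate of level $\ell$ is accurate}]\le(L+1)^s\beta^{\ell-s} \tag{5}$$

*in each of these cases:*

*(a) the class is $\mathcal D$, and $\beta=(\kappa+1)M^{-\alpha}$ for a fixed $0<\alpha<1/4$;*

*(b) the class is $\mathcal A$, and $\beta$ is a fixed number in $(\theta(u),1)$.*

**Proof:** Write $e_k$ for the vector $(e_k(t_i))_{i\le K_\ell}$, and use the Euclidean norm. We inspect $e_1,\dots,e_\ell$ in order, accepting or rejecting each. The procedure will have two properties:

- Each rejection has conditional probability at most $\beta$, given the earlier vectors.
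- After $s$ acceptances there is an accurate surrogate.

A union bound over the at most $(L+1)^s$ sets of fewer than $s$ accepted positions then gives (5).

*Case (a).* Choose $m\ge2$ with $\alpha(2+2/m)<1/2$. Condition (3) bounds the $m$th absolute moments by some $\sigma_m^m$, depending only on $m$ and $\sigma$. Put $\delta=M^{-\alpha}$ and $B=\sigma_m\delta^{-1/m}$. Since $E|e_k|^m\le(\sigma_m^2K)^{m/2}$,

$$P[|e_k|>B\sqrt K]\le\delta.$$

Accept the first vector of norm at most $B\sqrt K$, and call it $r$. Thereafter accept $e_k$ if

$$|e_k|\le B\sqrt K\quad\text{and}\quad|\langle r,e_k-r\rangle|\ge\delta|r|^2.$$

On acceptance, replace $r$ by the point $r'$ nearest the origin on the line through $r$ and $e_k$. If $r=0$, leave it at zero. Assumption 2, applied to $\langle r,e_k\rangle/|r|^2$ when $r\ne0$, bounds the rejection probability by $(\kappa+1)\delta$.

At an acceptance $|e_k-r|\le2B\sqrt K$, so

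$$|r'|^2\le|r|^2-\frac{\delta^2|r|^4}{4B^2K}.$$

Thus $|r|^{-2}$ starts at no less than $1/(B^2K)$ and grows by at least $\delta^2/(4B^2K)$ each time. After $s$ acceptances, $|r|^2\le4B^2K/(s\delta^2)$.

Now $r$ is an affine combination of the accepted $e_k$. The same combination of the observed vectors is the surrogate $g_i=f(t_i)+r_i$. The number of indices with $|r_i|\ge u$, divided by $s$, is at most

$$\frac{4B^2K}{s^2\delta^2u^2}=M^{\alpha(2+2/m)-1/2+o(1)}\to0.$$

Hence $g$ is accurate.

*Case (b).* By left-continuity, choose $0<w<u$ and a constant $B$ with $\theta(w)+\sigma^2/B^2\le\beta$. Let

$$X_k=(e_k-w\mathbf 1,\,-e_k-w\mathbf 1)\in R^{2K_\ell}.$$

Let $S$ be the sum of the $X_k$ accepted so far, and $S^+$ its coordinatewise positive part. Accept $e_k$ if $|e_k|\le B\sqrt K$ and $\langle S^+,X_k\rangle\le0$.

If $S^+=0$, the second condition holds. If $S^+=(a,a')\ne0$, it fails only when

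$$\frac{\sum_i(a_i-a_i')e_k(t_i)}{\sum_i(a_i+a_i')}>w.$$

Given the past, the left side belongs to $\mathcal W$. The rejection probability is therefore at most $\theta(w)+\sigma^2/B^2\le\beta$.

At an acceptance,

$$|(S+X_k)^+|^2\le|S^++X_k|^2\le|S^+|^2+2K(B^2+u^2).$$

After $s$ acceptances, let $g$ be the average of the corresponding observed vectors. Each index with $|g_i-f(t_i)|\ge u$ contributes a coordinate of $S$ of value at least $s(u-w)$. The number of such indices is at most $2K(B^2+u^2)/(s(u-w)^2)$, which is less than $s$ for large $M$.

**End of Proof**

**Proof of attainability in Theorem 1:** Let $\ell^*$ be the largest $\ell$ for which $t_1,\dots,t_{K_\ell}$ include at least $2h$ good points. Put $\ell^*=0$ if there is none. If $\ell^*=\ell$, fewer than $2h$ of the first $K_{\ell+1}$ points are good. Since $\lambda K_{\ell+1}\ge\Gamma-c(\ell+1)-\lambda$ for $0\le\ell\le L$,

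$$P[\ell^*=\ell]\le(K+1)^{2h}e^{-\lambda(K_{\ell+1}-2h)}\le\exp\big(-\Gamma+c\ell+o(\sqrt M)\big).$$

The level $\ell^*$ depends only on the points, so Lemma 2 applies at that level. Put $c'=-\log\beta\le c$. The bound (5) is $\exp(-c'\ell+o(\sqrt M))$. Hence the probability that $\ell^*=0$, or that level $\ell^*$ has no accurate surrogate, is at most

$$\sum_{\ell=0}^L\exp\big(-\Gamma+(c-c')\ell+o(\sqrt M)\big)\le\exp\big(-(c'/c)\Gamma+o(\sqrt M)\big). \tag{6}$$

Otherwise take an accurate $g$ of level $\ell^*$. The set $\{i\le K_{\ell^*}:g_i\le f_\eta+u\}$ has at least $2h-s\ge h$ elements, so it belongs to $\mathcal F$. More than $s$ of its elements are in $C$. By accuracy, one of them has $f(t_i)<f_\eta+2u$.

The median of Step 3 is defined for each of the $K$ points, whether or not it is observed. By Chebyshev's inequality, a block average errs by more than $d/2-u$ with probability at most $1/4$ for large $M$. By Hoeffding's inequality, all $K$ medians are within $d/2-u$ of their targets except with probability at most $K\exp(-\tau\sqrt M/8)$. This is negligible against (6). Outside these exceptional events, $f(\hat x)<f_\eta+d$.

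Finally, $c'/c$ can be brought arbitrarily close to $1$. In case (a), let $\alpha\uparrow1/4$. In case (b), let $\beta\downarrow\theta(u)$ and $u\uparrow d/2$. The algorithm uses none of these auxiliary numbers. Its error is therefore at most

$$\exp\big(-(1-o(1))\sqrt{2\lambda cM}\big), \tag{7}$$

uniformly over the class and over $p$.

**End of Proof**

### 2.3 Examples That Limit Every Rule

Fix a base function $f_0$, a region $H\subset\mathcal X$, a depth $\Delta>0$ and a number $0<\pi<1$. Put $\mu=-\log(1-\pi)$. Divide $H$ into $J$ cells of equal $p$-mass, and *mark* each independently with probability $\pi$. Let $f=f_0-\Delta$ on marked cells, and $f=f_0$ elsewhere. We use two kinds of noise.

**(G)** Fix any $0<\rho<1$, and put $a=\sigma\sqrt\rho$ and $b=\sigma\sqrt{1-\rho}$. With independent standard normal variables $Z_k,Z_k',\xi_k(x)$, let

$$e_k(x)=\begin{cases}aZ_k'+b\,\xi_k(x),&x\text{ marked},\\ aZ_k+b\,\xi_k(x),&x\text{ unmarked}.\end{cases}$$

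**(T)** With independent copies $V_k$ of $V(\theta(\Delta))$, let $e_k(x)=\Delta V_k$ on marked cells, and $e_k(x)=0$ elsewhere.

For each marking, (G) gives a problem in $\mathcal G$. By (4), (T) gives a problem in $\mathcal A$. Write $P_0$ for probability when no cell is marked, and $\bar P$ for probability under the random marking.

**Lemma 3** *Let a rule take a fixed finite number of observations and then name $\hat x$. Let $A$ be the event that at most $M$ observations fall in $H$. Then*

$$\bar P[A,\ \hat x\text{ unmarked}]\ge(P_0[A]-o(1))\exp\big(-(1+o(1))\sqrt{2\mu cM}\big),$$

*where $c=\frac14\log M$ for (G) and $c=\psi(\Delta)$ for (T). The $o(1)$ terms refer to $M\to\infty$. They are uniform in the rule, its number of observations, and $J$.*

**Proof:** Put $z=\sqrt{2\mu cM}$. For a run in $A$, let $N_\ell$ count the points of $H$ visited more than $\ell$ times, so that $\sum_{\ell\ge0}N_\ell\le M$. Some $\ell\ge0$ satisfies

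$$c\ell+\mu N_\ell\le z, \tag{8}$$

since otherwise

$$\mu M>\sum_{\ell\ge0}(z-c\ell)^+\ge z^2/(2c)=\mu M.$$

Attach the least such $\ell$ to the run. Call a marking *compatible* with the run if it misses these $N_\ell$ points and $\hat x$. For a fixed run, compatibility has probability at least $e^{-\mu(N_\ell+1)}$.

Condition on the rule's own randomization. In case (T), this determines the run under $P_0$. If the marking is compatible and $V_1=\dots=V_\ell=1$, induction on the observations shows that the marked problem produces the same run. By (8), this has probability at least $e^{-z-\mu}$, which proves the claim.

In case (G), condition also on $(Z_k)$. Let observation $v$, with value $y_v$, be the $k(v)$th at its point $x_v$. Put

$$U_k=\frac{aZ_k'-aZ_k-\Delta}{b},\qquad \zeta_v=\frac{y_v-f_0(x_v)-aZ_{k(v)}}{b}.$$

Given the marking and $(Z_k')$, the likelihood ratio of the run against $P_0$ is

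$$\exp\sum_{v:\ x_v\text{ marked}}\big(U_{k(v)}\zeta_v-\tfrac12U_{k(v)}^2\big). \tag{9}$$

For a run in $A$ and a compatible marking, this sum has at most $M$ terms and involves only $U_1,\dots,U_\ell$. These variables are conditionally independent. On $[-1,1]$, the density of $U_k$ is at least $\gamma\exp(-Z_k^2)$, where

$$\gamma=\frac{b}{a\sqrt{2\pi}}\exp\big(-(b+\Delta)^2/a^2\big).$$

(In this normalizing factor $\pi$ has its usual meaning.)

Hold the run fixed, and integrate (9) over $(U_1,\dots,U_\ell)\in[-\delta,\delta]^\ell$, with $\delta=M^{-1/4}=e^{-c}$. Under the uniform law on this cube the linear terms have mean zero. Jensen's inequality therefore bounds the integral below by

$$(2\gamma\delta)^\ell\exp\Big(-\sum_{k\le\ell}Z_k^2-\tfrac12M\delta^2\Big).$$

Here $M\delta^2=\sqrt M$ and $\ell\le z/c=o(\sqrt M)$. By Markov's inequality, $\sum_{k\le z/c}Z_k^2\le\sqrt M$ with probability $1-o(1)$. On that event, averaging over compatible markings and using (8) gives a likelihood ratio of at least $\exp(-z-O(\sqrt M))$. Integrate over $A$ under $P_0$, and note that $\sqrt M=o(z)$.

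**End of Proof**

**Proof of the converse in Theorem 1:** Take $H=\mathcal X$, $f_0\equiv d$, $\Delta=d$ and $\pi>\eta$. If the marked mass is at least $\eta$, then $f_\eta=0$ and every unmarked point is bad. With the rule and $M$ fixed, the probability of smaller marked mass tends to zero as $J\to\infty$. Any lower bound on $\bar P[\hat x\text{ unmarked}]$ that is uniform in $J$ thus bounds the rule's worst-case error.

For (a), apply Lemma 3 with noise (G) and $P_0[A]=1$. Then let $\pi\downarrow\eta$.

For (b), let $V_k$ instead be independent copies of $V(\theta(d/2))$. Use noise $(d/2)V_k$ on marked cells and $-(d/2)V_k$ elsewhere. When $V_k=1$, every point returns $d/2$. Put $c=\psi(d/2)$ and $\ell=\lceil\sqrt{\mu M/c}\rceil$.

Run the rule without marks, using the same $V_k$ and the same randomization. At most $M/\ell$ points are visited more than $\ell$ times. If the marking misses these points and $\hat x$, and $V_1=\dots=V_\ell=1$, the marked problem produces the same run. Hence

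$$\bar P[\hat x\text{ unmarked}]\ge e^{-c\ell-\mu(M/\ell+1)}\ge e^{-2\sqrt{\mu cM}-c-\mu}.$$

Again let $\pi\downarrow\eta$.

**End of Proof**

In the example for (a), $f$ takes two values, the observations at each point are exactly i.i.d. $N(f(x),\sigma^2)$, and distinct points have correlation $0$ or $\rho$. Every fixed $\rho>0$ gives the same bound. At $\rho=0$, thresholding at $d/2$ yields independent Bernoulli observations, for which the exponent $M/\log^2M$ is attainable in order. An arbitrarily weak nonnegative correlation thus changes the optimal rate.

## 3 A THEOREM FOR ON-LINE OPERATION

**Theorem 2** *Under model (1), let $\eta<1/2$ and put $\Lambda=\log\frac{1-\eta}{1-2\eta}$. With all class parameters fixed, the following hold as $n\to\infty$.*

*(a) For $\mathcal C=\mathcal G$ or $\mathcal D$,*

$$R_n(\mathcal C)\sim\frac{\log^2n}{\Lambda\log\log n}.$$

*(b) Under either (2) or (3),*

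$$\frac{1-o(1)}{2\Lambda\,\psi(2d)}\le\frac{R_n(\mathcal A)}{\log^2n}\le\frac{1+o(1)}{2\Lambda\,\psi(d/2)}.$$

**Proof:** As $z\to\infty$, the solution of $\sqrt{2\mu cM}=z$ satisfies

$$M=\frac{z^2}{2\mu c}\ \text{ for constant }c,\qquad M\sim\frac{z^2}{\mu\log z}\ \text{ for }c=\tfrac14\log M. \tag{10}$$

Budgets defined in this way are rounded to integers. Fix a small $\varepsilon>0$.

*Lower bounds.* Take $p(H)=1-\eta$, with $f_0=d$ on $H$ and $f_0=0$ elsewhere. Let $\Delta=2d$ and $\eta/(1-\eta)<\pi<1$. Use noise (G) for (a) and (T) for (b).

Without marks, every point of $H$ is bad. With marked mass at least $\eta$, we have $f_\eta=-d$, so every point outside $H$ is bad. Choose $M$ from (10) with $z=(1-\varepsilon)\log n$, taking $\mu$, $c$ and $A$ as in Lemma 3.

If $P_0[A]\le\varepsilon$, the rule averages at least $(1-\varepsilon)M$ bad actions on the unmarked problem. Otherwise Lemma 3 gives $\bar P[A]\ge n^{-1+\varepsilon-o(1)}$. Letting $J\to\infty$, we obtain a worst-case expected count of at least $(n-M)n^{-1+\varepsilon-o(1)}$, which exceeds $M$ for large $n$.

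Thus $R_n\ge(1-\varepsilon)M$. Let $\varepsilon\downarrow0$ and $\pi\downarrow\eta/(1-\eta)$, so that $\mu\downarrow\Lambda$.

*Upper bounds.* Put $Q=\lceil\log^{3/2}n\rceil$, $q=\lceil\log^{1/4}n\rceil$ and $\eta'=(\eta-2\varepsilon)/(1-\eta)$. Use the following rule.

1. Draw a pool of $Q$ points from $p$, and observe each $q$ times. Let $I$ hold the $\lceil\eta Q\rceil$ points with the lowest averages, and let $I'$ hold the rest.

2. Using inputs $q+1,q+2,\dots$, run the algorithm of §1.4 with tolerance $d-\varepsilon$ on the uniform distributions on $I$ and on $I'$. Use quantile levels $\varepsilon$ and $\eta'$, respectively. Choose the budgets $M$ and $M'$ so that $\sqrt{2\lambda cM}$, evaluated with each run's parameters, is $(1+\varepsilon)\log n$.

3. Bring the two selected points up to at least $Qq$ observations. Compare the medians of their first $Q$ block averages of length $q$. Use the point with the lower median at all remaining times.

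By Hoeffding's inequality, the pool contains at least $(\eta-\varepsilon)Q$ good points except with probability $o(1/n)$. In that case either $I$ contains at least $\varepsilon Q$ of them, or $I'$ contains at least $(\eta-2\varepsilon)Q\ge\eta'|I'|$. One of the two target quantiles is then at most $f_\eta$.

The inputs used in step 2 are independent of the pool and its division. By (7), except with probability $o(1/n)$, one selected point has $f<f_\eta+d-\varepsilon$. The medians of all pool points are within $\varepsilon/2$ of their targets except with probability at most $Qe^{-Q/8}$. So the final point is bad with probability $o(1/n)$, and its continued use contributes $o(1)$ to the expected count.

The screening and final comparison take at most $3Qq=o(M')$ observations. The run on $I'$ takes at most $M'$. It remains to count bad actions in the run on $I$.

Let $D$ count the pool points whose screening average errs by $d/2$ or more, and let $G$ count the good pool points. If $I$ contains a bad point with smaller error, it contains every good point with smaller error. The number of bad points in $I$ is therefore at most $D+(|I|-G)^+$, whose expectation is

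$$O(Q/q+\sqrt Q)=o(|I|).$$

Step 1 of the off-line algorithm draws uniformly from $I$ and uses predetermined numbers of observations. It thus averages $o(M)$ bad actions. By Lemma 1, its Step 3 takes $o(M)$ observations altogether.

Since $M=O(M')$ for fixed $\varepsilon$, we have $R_n\le(1+o(1))M'$. As $\varepsilon\downarrow0$, we have $-\log(1-\eta')\to\Lambda$ and $\psi((d-\varepsilon)/2)\to\psi(d/2)$. Formula (10) completes the proof.

**End of Proof**

Restarting on epochs of length $2^{2^j}$ removes knowledge of the horizon at the cost of a constant factor.

Under (1), then, Yakowitz's $O(\log^2n)$ bound has the optimal order for generalized Gaussian noise, although it can be improved for Gaussian fields. His $O(n^{1/m}\log n)$ bound under the moment condition is not within a logarithmic factor of optimal: the true order is again $\log^2n$.

Two matters are left open. The constants in parts (b) do not match, the off-line gap being a factor of $\sqrt2$. Also, we have counted only observations, and we do not give an efficient way to compute the shortlist.

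## ACKNOWLEDGMENTS

Several tools are borrowed. The shortlist argument is that of Haussler and Welzl (1987) for $\varepsilon$-nets. The recursion in Lemma 2(a) is of the greedy approximation type of Jones (1992), and the potential in Lemma 2(b) is Blackwell's (1956). Hayakawa et al. (2023) give related, dimension-dependent bounds for random convex hulls in terms of half-space probabilities.

Medians of averages go back to Nemirovsky and Yudin (1983), and Bubeck et al. (2013) used them to remove polynomial losses from heavy-tailed bandits. Pricing a misleading history by its log-probability follows Gong and Sellke (2023). The two-case argument in the lower bound of Theorem 2 follows Lai and Robbins (1985).
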